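# Dynamic Regret against the Best Choice of Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the losses have many minimizers, the known squared path-length bounds on dynamic regret pay for the least favorable choice among them. They can be linear in the horizon even when all the losses share a minimizer. We ask whether the most favorable choice can be used instead. For the squared path-length itself the answer is no. It becomes yes once the sum of squared steps is maximized over subsequences, which gives the *2-variation*. For semi-strongly convex and smooth losses on $\mathbb R^d$ with small gradients at the minimizers, we give a deterministic first-order algorithm whose dynamic regret is $O(d^5\log d)$ times the smallest 2-variation of any sequence of minimizers. The factor does not depend on the horizon or on the size of the domain. A factor $\Omega(d)$ is necessary, and multiple gradient descent can lose a factor $\sqrt T$ already in the plane.

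**Keywords:** Dynamic regret, Semi-strong convexity, 2-variation, Convex body chasing

## 1 Introduction

In each of $T$ rounds of online convex optimization, a learner chooses $x_t$ from a closed convex set $\mathcal X\subseteq\mathbb R^d$ and pays $f_t(x_t)$ for a convex loss it has not yet seen. Its dynamic regret is
$$R_T^*=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T\min_{x\in\mathcal X}f_t(x).$$
Bounds on $R_T^*$ depend on how much the minimizers move. The usual measures for a sequence $u$ are its path-length $\mathcal P(u)=\sum_t\|u_t-u_{t-1}\|$ and its squared path-length $\mathcal S(u)=\sum_t\|u_t-u_{t-1}\|^2$.

Zhang et al. (2017) introduced the second measure. They showed that online multiple gradient descent (OMGD), which takes several gradient steps on each loss, attains it for strongly convex and smooth losses with small gradients at the minimizers. They also treated semi-strongly convex losses, where $f_t$ has a whole set $\mathcal X_t^*$ of minimizers. In that case their bound is in terms of
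$$\mathcal S_T^*=\sum_{t=2}^T\sup_{x\in\mathcal X}\big\|\Pi_{\mathcal X_t^*}(x)-\Pi_{\mathcal X_{t-1}^*}(x)\big\|^2, \tag{1}$$
where $\Pi$ denotes Euclidean projection.

The supremum in (1) is costly. If the losses on $[-1,1]^2$ alternate between the squares of the two coordinates, then $\mathcal S_T^*=\Theta(T)$, although the origin minimizes every loss. Since $R_T^*$ is the same whichever minimizers we compare with, it is natural to ask: *is there a squared path-length bound for the best choice of minimizers?*

The obstacle is that a comparator can use uninformative rounds to cut one long step into many short ones. The remedy is to allow rounds to be skipped. The *2-variation* of a finite sequence (Wiener, 1924) is
$$\mathcal V(u)=\max_{j_0<j_1<\dots<j_l}\ \sum_{k=1}^{l}\|u_{j_k}-u_{j_{k-1}}\|^2 .$$
It is the smallest measure that dominates $\mathcal S$ and does not increase when rounds are deleted. For a sequence of diameter $D$ we have $\mathcal S(u)\le\mathcal V(u)\le D\,\mathcal P(u)$. Given a starting point $x_0\in\mathcal X$, define
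$$\mathcal V_T^*=\inf\big\{\mathcal V(x_0,u_1,\dots,u_T):u_t\in\mathcal X_t^*\big\}.$$
Our results are as follows.

- No algorithm can bound $R_T^*$ by the squared path-length of the best choice. OMGD cannot bound it by $\mathcal V_T^*$ either: in the plane it can suffer $\Omega(\sqrt T)$ regret while $\mathcal V_T^*=O(1)$.
- A new algorithm, with the same gradient budget and the same condition on the gradients as OMGD, achieves $R_T^*=O(d^5\log d\cdot\mathcal V_T^*)$ for every $T$. Its core is a general result on tracking convex sets under squared distance.
- Every algorithm loses a factor $\Omega(\min(d,\log T))$. The best horizon-free factor is therefore polynomial in $d$.

**Application to Statistical Learning.** Let $f_t(x)=\frac12\|A_t(x-u_t)\|^2$ be the loss on a mini-batch of fewer than $d$ examples labeled by a drifting parameter $u_t$. Assume the nonzero singular values of $A_t$ lie in a fixed positive range. The minimizers form an affine subspace that changes with every mini-batch, so (1) is typically infinite on $\mathbb R^d$. Suppose the drift is diffusive, meaning $\|u_t-u_s\|^2\le\sigma^2|t-s|$ with $u_0=x_0$. Then $\mathcal V_T^*\le\sigma^2T$, while the path-length can be $\sigma T$. In fixed dimension we obtain regret $O(\sigma^2)$ per round, however rarely a given direction is observed.

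## 2 Related Work

Dynamic regret goes back to Zinkevich (2003). Mokhtari et al. (2016) proved a path-length bound for strongly convex and smooth losses. For smooth losses whose gradients vanish at the minimizers, Yang et al. (2016) proved an $O(D^2+D\mathcal P)$ bound on a domain of diameter $D$. They state it for the longest choice of minimizers, but their proof applies to any choice. Later refinements of squared path-length bounds assume unique minimizers (Chang and Shahrampour, 2021) or maximize over the choice (Zhao and Zhang, 2021).

The closest bound in online learning is that of Jacobsen and Orabona (2024). They show that the squared path-length of an arbitrary comparator cannot control the regret. They replace it with a sum, over $\log T$ time scales, of squared differences of local averages. Each term of that sum is at most the 2-variation. For smooth losses with bounded gradients that vanish at the minimizers, this leads to a bound in terms of $\mathcal V_T^*$ with factors polylogarithmic in $T$. To our knowledge, this is the best that follows from earlier work. We remove the dependence on $T$, and show that no dimension-free bound can do so.

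Our tracking problem is related to convex body chasing (Friedman and Linial, 1993), where the benchmark is the length of the shortest path through a sequence of convex sets. Bansal et al. (2018) treated nested sets, Bubeck et al. (2019a) obtained a ratio of $2^{O(d)}$ in general, and Argue et al. (2020) and Sellke (2020) obtained $O(d)$ using Steiner points. Bubeck et al. (2019b) considered squared movement, but compared it with the unsquared length of the best path.

We borrow two ideas from this literature. Recursing on hyperplane slices, and recentering once the candidates fit in a small ball, comes from Bansal et al. (2018). Confining the offline path to a subspace when the cheap paths are spread out is the approach of Bubeck et al. (2019a). Those recursions lose at least a constant factor per dimension. We lose only $1+O(1/d)$, by combining exponentially many slices with exponential weights (Cesa-Bianchi and Lugosi, 2006) and showing that one slice preserves the comparator's 2-variation almost exactly.

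## 3 Online Learning with Sets of Minimizers

We first show what cannot be done. We then solve a geometric tracking problem and apply it to dynamic regret. Throughout, $[u]=\sqrt{\mathcal V(u)}$ and $\Gamma_d=10^{10}d^5\ln(100d)$. The constants are not optimized.

### 3.1 Limits of the Squared Path-length

**Assumption 1.** Each $f_t$ is convex and attains its minimum $f_t^*$ over $\mathcal X$. For all $x,y\in\mathcal X$:

1. ($L$-smoothness) $f_t(y)\le f_t(x)+\langle\nabla f_t(x),y-x\rangle+\frac L2\|y-x\|^2$;
2. (semi-strong convexity) $f_t(x)-f_t^*\ge\frac\beta2\operatorname{dist}^2(x,\mathcal X_t^*)$, where $\beta>0$.

Neither the domain nor the gradients need to be bounded.

**Example 1.** On $[-1,1]^2$ with $x_0=0$, let $f_t(x)=\frac12(\langle e_{i_t},x\rangle-\sigma_tT^{-1/2})^2$. The coordinate $i_t$ alternates, and the sign $\sigma_t$ flips every two rounds. Then $\mathcal S_T^*=\Theta(T)$, and every choice of minimizers has path-length $\Omega(\sqrt T)$. The choice $u_t=\sigma_tT^{-1/2}(1,1)$ shows that $\mathcal V_T^*\le8$.

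**Theorem 1.** Let $\mathcal X=\mathbb R^d$ and $x_0=0$. The following hold with losses that satisfy Assumption 1 with $\beta=L$.

(a) Let $d=1$ and let $T$ be a perfect square. For every algorithm there are losses, and minimizers $u_t$ with $\mathcal S(x_0,u_1,\dots,u_T)\le4$, on which the expected dynamic regret is at least $L\sqrt T/2$.

(b) Let $d=2$. There are losses with $\mathcal V_T^*\le5$ on which OMGD, started at $x_0$ with step size $1/L$ and any number of inner steps, has dynamic regret $\Omega(L\sqrt T)$.

So both the regularity and the algorithm have to change.

### 3.2 Tracking Convex Sets

Fix an affine subspace $E\subseteq\mathbb R^d$ and a point $o\in E$. In round $t$ the learner predicts $y_t\in E$, sees a nonempty closed convex set $H_t\subseteq E$, and pays $\operatorname{dist}^2(y_t,H_t)$.

Our learner, Recursive Slicing or $\mathrm{RS}(E,o)$, uses $m=100d$ and $M=m^{3/2}$ at every level of its recursion. If $\dim E=0$, it always predicts $o$. Otherwise it works in epochs, each of which has a center $c$.

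**Scale and width.** Consider round $t$ of an epoch that began in round $s$. A path $v=(v_s,\dots,v_t)$ is *feasible* if $v_j\in H_j$ for all $j$. Let
$$\rho_t=\min_{v\text{ feasible}}\Big\{[v]+\frac{\|v_s-c\|}{M}\Big\}. \tag{2}$$
The minimum is attained, because the feasible paths form a closed set and the objective is continuous with bounded sublevel sets. Fix a minimizer $v$. Let the *scale* $r_t$ be the smallest element of $\{0\}\cup\{2^k:k\in\mathbb Z\}$ that is at least $\rho_t$. Round $t$ is *wide* if some feasible $v'$ satisfies
$$[v']\le2r_t\quad\text{and}\quad\|v'_t-v_t\|=mr_t. \tag{3}$$
In a wide round, two paths of small variation are far apart. The learner can then afford to give up the direction between them.

**Pools.** A *pool of scale $r$* is built as follows. Let $B$ be the ball in $E$ with center $c$ and radius $2Mr$. Take a smallest $(r/m)$-net of $B$, and a smallest $(1/m)$-net of the unit vectors parallel to $E$. For each pair $(p,a)$ from the two nets, start a new copy of $\mathrm{RS}(E_{p,a},p)$ on the slice
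$$E_{p,a}=\{x\in E:\langle a,x-p\rangle=0\}.$$
When $H_t$ is passed to the pool, this copy receives $H_t\cap B\cap E_{p,a}$, or all of $E_{p,a}$ if that intersection is empty.

Let $y_t^{p,a}$ be the copy's prediction projected onto $B$. The pool predicts the average of these points, with weights proportional to
$$\exp\Big(-\frac1{32M^2r^2}\sum_j\operatorname{dist}^2(y_j^{p,a},H_j)\Big),$$
where $j$ runs over the rounds passed to the pool so far.

> **Algorithm 1: Recursive Slicing, $\mathrm{RS}(E,o)$**
>
> Open an epoch with center $c=o$ and no pool. For $t=1,2,\dots$:
> 1. Predict the pool's point if there is a pool, and $c$ otherwise.
> 2. Receive $H_t$, and compute $v$ and $r_t$ from (2).
> 3. If $r_t=0$, do nothing.
> 4. Else, if the round is not wide, discard any pool and open a new epoch with center $v_t$.
> 5. Else, if there is no pool of scale $r_t$, discard any pool and start one of scale $r_t$.
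> 6. Else, pass $H_t$ to the pool.

**Theorem 2.** For every $T$, every sequence of sets, and every choice of $u_t\in H_t$, the learner $\mathrm{RS}(\mathbb R^d,o)$ satisfies
$$\sum_{t=1}^T\operatorname{dist}^2(y_t,H_t)\le\Gamma_d\,\mathcal V(o,u_1,\dots,u_T).$$

### 3.3 Semi-strongly Convex and Smooth Functions

We use the inner loop of OMGD for a different purpose. Its output is not the next decision. Instead, it defines a halfspace that contains all the minimizers, and this halfspace is given to Algorithm 1.

> **Algorithm 2: Sliced Multiple Gradient Descent**
>
> Input: the number $K$ of inner steps. Start $\mathrm{RS}(\mathbb R^d,x_0)$. For $t=1,2,\dots$:
> 1. Get $y_t$ from RS and play $x_t=\Pi_{\mathcal X}(y_t)$.
> 2. Starting from $x_t$, apply $z\mapsto\Pi_{\mathcal X}(z-\nabla f_t(z)/L)$ a total of $K$ times. Call the result $z_t$.
> 3. Give $H_t=\{u:\|u-z_t\|\le\|u-y_t\|\}$ to RS.

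Let $\gamma=\sqrt{L/(L+\beta)}$ and $G_T^*=\sum_t\sup_{x\in\mathcal X_t^*}\|\nabla f_t(x)\|^2$.

**Theorem 3.** Under Assumption 1, for every $K\ge1$, Algorithm 2 satisfies
$$\sum_{t=1}^T\operatorname{dist}^2(x_t,\mathcal X_t^*)\le\frac{4\Gamma_d}{(1-\gamma^K)^2}\,\mathcal V_T^* .$$
With $K=\lceil(1+L/\beta)\ln4\rceil$, for every $\alpha>0$,
$$R_T^*\le\frac{G_T^*}{2\alpha}+8(L+\alpha)\Gamma_d\,\mathcal V_T^*.$$
In particular, $R_T^*\le8L\Gamma_d\mathcal V_T^*$ if the gradients vanish at the minimizers.

The value of $K$ and the term $G_T^*$ are those of Zhang et al. (2017). In Example 1 and on the losses of Theorem 1(b), the regret is now $O(1)$.

When the minimizers are unique, $\mathcal S_T^*$ can be smaller than $\mathcal V_T^*$. The two guarantees can be obtained together. Moreover, semi-strong convexity can be dropped when the optimal values are known.

**Corollary 4.** (a) Suppose Assumption 1 holds and $\|\nabla f_t\|\le G$ on $\mathcal X$. With $2\lceil(1+L/\beta)\ln4\rceil$ gradient queries per round, one algorithm achieves, for every $\alpha>0$,
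$$R_T^*\le\frac{G_T^*}{2\alpha}+O\Big((L+\alpha)\big(\min\{\Gamma_d\mathcal V_T^*,\mathcal S_T^*\}+G^2/\beta^2\big)\Big).$$

(b) Suppose $\mathcal X=\mathbb R^d$, and each $f_t$ is convex, $L$-smooth and attains a known minimum value. Then one value and one gradient per round suffice for $R_T^*\le2L\Gamma_d\mathcal V_T^*$.

Finally, the dependence on the dimension cannot be removed.

**Theorem 5.** Let $\mathcal X=\mathbb R^d$, $x_0=0$ and $T\ge4$. Consider any algorithm, possibly randomized and with full knowledge of past losses. There are losses satisfying Assumption 1 with $\beta=L$ and $\mathcal V_T^*\le1$ such that
$$\mathbb E[R_T^*]\ge\frac L{22}\min\{d,\lfloor\log_4T\rfloor\}.$$

## 4 Analysis

We use three elementary properties of $[\cdot]$.

- **(V1)** It is a seminorm that vanishes on constant sequences. It does not increase under restriction or orthogonal projection, and $\|u_i-u_j\|\le[u]$.
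- **(V2)** If the intervals $I_k$ overlap only at endpoints, then $\sum_k[u|_{I_k}]^2\le[u]^2$.
- **(V3)** For scalars $\mu_j$ and vectors $g_j$, the sequence $\mu g=(\mu_jg_j)$ satisfies $[\mu g]\le\max_j|\mu_j|\,[g]+[\mu]\max_j\|g_j\|$.

Property (V2) follows by concatenating subsequences. The triangle inequality and (V3) follow from Minkowski's inequality along each subsequence.

### 4.1 Proof of Theorem 1

(a) Let $T=n^2$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Set $f_{jn}(x)=\frac L2(x-\varepsilon_j)^2$, and $f_t\equiv0$ in all other rounds. The decision $x_{jn}$ is independent of $\varepsilon_j$, so the expected regret is at least $Ln/2$. Linear interpolation through $0,\varepsilon_1,\dots,\varepsilon_n$ gives minimizers whose $n^2$ steps each have length at most $2/n$. Averaging over the signs yields a fixed sequence of losses.

(b) Let $T\ge4$, $\phi=2/\sqrt T$ and $\epsilon=T^{-1/4}$. Put $a_t=(\cos t\phi,\sin t\phi)$, $b_t=(-\sin t\phi,\cos t\phi)$ and
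$$f_t(x)=\tfrac L2(\langle a_t,x\rangle-\epsilon)^2.$$
The minimizers $u_t=\epsilon a_t$ have diameter at most $2\epsilon$ and path-length at most $T\epsilon\phi$. Hence $\mathcal V_T^*\le\epsilon^2+2\epsilon\cdot T\epsilon\phi\le5$.

One gradient step projects onto the line $\mathcal X_t^*$, and further steps do nothing. Thus $x_{t+1}=\epsilon a_t+s_tb_t$, where $s_1=0$ and $s_t=s_{t-1}\cos\phi-\epsilon\sin\phi$. Solving this recursion gives
$$\epsilon-\langle a_{t+1},x_{t+1}\rangle=\epsilon(1-\cos\phi)+\epsilon(1+\cos\phi)(1-\cos^{t-1}\phi).$$
Since $0<\cos\phi\le e^{-2/T}$, the right side is at least $\epsilon/2$ once $t-1\ge T/2$. The regret is therefore at least $\frac L8\epsilon^2(T/2-2)$. ∎

### 4.2 Proof of Theorem 2

We show by induction on $n=\dim E$ that the loss of $\mathrm{RS}(E,o)$ is at most $C_n\mathcal V(o,u_1,\dots,u_T)$, where $C_0=0$ and
$$C_n=\Big(1+\frac{68}m\Big)^2C_{n-1}+1500\,n\,m^3\ln m. \tag{4}$$
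Since $m=100d$, this gives $C_d\le e^{1.36}\cdot1500\,d^2m^3\ln m\le\Gamma_d$.

The case $n=0$ is trivial, so let $n\ge1$. Fix $u_t\in H_t$, put $u_0=o$, and write $V=\mathcal V(u_0,\dots,u_T)$.

Within an epoch, $\rho_t$ and $r_t$ are nondecreasing, and $r_t\le2\rho_t$. By (V1), the minimizer in (2) satisfies
$$[v]\le r_t,\qquad\|v_j-c\|\le\|v_s-c\|+[v]\le Mr_t\quad(s\le j\le t). \tag{5}$$

A *stage* is an epoch together with a positive value $r$ that $r_t$ takes in it. Each stage has at most one pool. The rounds passed to a pool in step 6 form an interval that begins with the pool's first prediction. We call them its *ordinary* rounds. We need two lemmas.

**Lemma 6.** If an epoch ends in round $t$, then every feasible path $u$ on that epoch satisfies $\|u_t-v_t\|\le m\max\{r_t,[u]\}$.

**Lemma 7.** Consider a pool of scale $r$ with a nonempty interval $I$ of ordinary rounds. Let $b=(b_j)_{j\in I}$ satisfy $b_j\in H_j\cap B$ and $[b]\le r$. Then the pool contains a slice $E_{p,a}$ with points $w_j\in H_j\cap B\cap E_{p,a}$, $j\in I$, such that
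$$[(p,w)]\le[b]+22r/m,$$
where $(p,w)$ is the sequence $w$ with $p$ prepended.

**The scales are square-summable.** Let epoch $k$ consist of rounds $s_k,\dots,t_k$, with center $c_k$ and last scale $\bar r_k$. The final epoch may be unfinished. Put
$$\nu_k=[(u_{s_k-1},\dots,u_{t_k})],\qquad h_k=\|u_{s_k-1}-c_k\|+\nu_k .$$
By (V2), $\sum_k\nu_k^2\le V$. Throughout epoch $k$ we have $\|u_j-c_k\|\le h_k$. Using $u$ as a candidate in (2) gives
$$\bar r_k\le2\nu_k+2h_k/M. \tag{6}$$
By Lemma 6, (6) and $2m/M\le1/5$,
$$h_{k+1}\le\nu_{k+1}+m\max\{\bar r_k,\nu_k\}\le\nu_{k+1}+2m\nu_k+h_k/5 .$$
Also $h_1=\nu_1$. Taking $\ell_2$ norms over $k$ and rearranging,
$$\Big(\sum_kh_k^2\Big)^{1/2}\le\tfrac54(2m+1)\sqrt V\le2.6\,m\sqrt V. \tag{7}$$
By (6) and (7), $(\sum_k\bar r_k^2)^{1/2}\le2.52\sqrt V$. The scales within an epoch are distinct powers of two, so
$$\sum_{\text{stages}}r^2\le\frac43\sum_k\bar r_k^2\le9V. \tag{8}$$

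**Rounds that are not ordinary.** If $r_t=0$, then $c\in H_t$ and the learner predicted $c$, so it pays nothing. Steps 4 and 5 are each executed at most once per stage. In such a round, $\|y_t-c\|\le2Mr_t$, and by (5) the point $v_t\in H_t$ lies within $Mr_t$ of $c$. These rounds therefore cost at most $18M^2r^2$ per stage.

**Ordinary rounds.** Fix a pool of scale $r$ with ordinary rounds $I\neq\emptyset$. By the standard volume bound for nets, its number of copies is
$$N\le(1+4Mm)^n(1+2m)^n\le m^{5n}.$$

For $j\in I$, the set $H_j$ meets $B$ by (5). So $\operatorname{dist}(\cdot,H_j)$ is a convex function on $B$ with values in $[0,D]$, where $D=4Mr$. The map $x\mapsto e^{-x^2/(2D^2)}$ is concave and decreasing on $[0,D]$. Hence $\exp(-\operatorname{dist}^2(\cdot,H_j)/(2D^2))$ is concave on $B$.

Let $W_j$ be the total unnormalized weight before round $j$. Jensen's inequality gives
$$\exp\big(-\operatorname{dist}^2(y_j,H_j)/(2D^2)\big)\ge W_{j+1}/W_j.$$
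Multiplying over $j\in I$, we obtain for every $(p,a)$
$$\sum_{j\in I}\operatorname{dist}^2(y_j,H_j)\le\sum_{j\in I}\operatorname{dist}^2(y_j^{p,a},H_j)+160\,nM^2r^2\ln m .$$

Now take any $b$ as in Lemma 7, and the slice that the lemma provides. Projecting a point onto $B$ does not increase its distance to a subset of $B$. So the sum on the right is at most the loss of that copy in its own game, in which $w$ is feasible. By the induction hypothesis,
$$\sum_{j\in I}\operatorname{dist}^2(y_j,H_j)\le C_{n-1}\big([b]+22r/m\big)^2+160\,nM^2r^2\ln m. \tag{9}$$

**Choosing $b$.** Let $v$ be the minimizer computed in the last round of $I$. By (5), $v|_I$ is an admissible choice of $b$.

Call the pool *near* if $u_j\in B$ for all $j\in I$. In that case, let $b$ be whichever of $u|_I$ and $v|_I$ has the smaller 2-variation. It is admissible, and $[b]\le[u|_I]$. The intervals $I$ are disjoint, so by (V2) the near pools contribute at most $V$ to $\sum[b]^2$.

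For every other pool, let $b=v|_I$, so that $[b]\le r$. If such a pool belongs to epoch $k$, then $2Mr<h_k$. By (7), these pools contribute at most
$$\frac43\sum_k\frac{h_k^2}{4M^2}\le\frac{2.6^2m^2}{3m^3}V\le\frac{3V}m .$$
Minkowski's inequality and (8) now give
$$\Big(\sum_{\text{pools}}\big([b]+22r/m\big)^2\Big)^{1/2}\le\Big(\sqrt{1+3/m}+\frac{66}m\Big)\sqrt V\le\Big(1+\frac{68}m\Big)\sqrt V .$$

Sum (9) over the pools and add the rounds that are not ordinary. By (8), the total loss is at most
$$\Big(1+\frac{68}m\Big)^2C_{n-1}V+9(160\,n\ln m+18)\,m^3V\le C_nV .$$
This completes the induction. ∎

### 4.3 Proof of Lemma 6

Suppose $\|u_t-v_t\|>m\max\{r_t,[u]\}$, and let $\lambda=mr_t/\|u_t-v_t\|$. Then $\lambda<1$ and $\lambda[u]\le r_t$. The path $v'=(1-\lambda)v+\lambda u$ is feasible by convexity, and it satisfies (3). So round $t$ is wide and the epoch does not end there, a contradiction. ∎

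### 4.4 Proof of Lemma 7

The idea is to mix a small amount of $v$ and $v'$ into $b$, and then slide along $v'-v$ until the path lies in a slice. The sliding direction is almost normal to the slice, so this adds almost no variation.

Let $i$ and $t$ be the first and last rounds of $I$. Round $t$ is wide and has $r_t=r$. Take $v$ and $v'$ from (2) and (3) in that round, restricted to $I$, and put $g=v'-v$. Then $[g]\le3r$ and $\|g_t\|=mr$. Hence $\|g_j\|\le(m+3)r\le Mr$, and by (5) both $v_j$ and $v'_j$ lie in $B$.

Choose $a$ in the net with $\|a-g_t/(mr)\|\le1/m$, and let $Q$ be the orthogonal projection onto $a^\perp$. Since $\|g_j-mra\|\le4r$,
$$\langle a,g_j\rangle\ge(m-4)r\ge0.96\,mr,\qquad\|Qg_j\|\le4r. \tag{10}$$

Define
$$q_j=\Big(1-\frac3m\Big)b_j+\frac3{2m}(v_j+v'_j)\in B.$$
Then $[q]\le[b]+4.5r/m\le1.05\,r$. Choose $p$ in the net with $\|p-q_i\|\le r/m$, and set
$$\mu_j=-\frac{\langle a,q_j-p\rangle}{\langle a,g_j\rangle},\qquad w_j=q_j+\mu_jg_j .$$

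By construction, $w_j\in E_{p,a}$. Since $\|q_j-p\|\le1.06\,r$, (10) gives $|\mu_j|\le3/(2m)$. Therefore
$$w_j=\Big(1-\frac3m\Big)b_j+\Big(\frac3{2m}-\mu_j\Big)v_j+\Big(\frac3{2m}+\mu_j\Big)v'_j$$
is a convex combination of points of $H_j\cap B$, and so lies in $H_j\cap B$.

It remains to bound the variation. For $j,l\in I$,
$$(\mu_j-\mu_l)\langle a,g_j\rangle=-\langle a,q_j-q_l\rangle-\mu_l\langle a,g_j-g_l\rangle .$$
By (10) and Minkowski's inequality,
$$[\mu]\le\frac{1.05\,r+4.5\,r/m}{0.96\,mr}\le\frac3{2m}.$$

Because $w_j-p$ is orthogonal to $a$, we have $w_j-p=Q(q_j-p)+\mu_jQg_j$. By (V1), (V3) and (10),
$$[w]\le[q]+\frac3{2m}(3r+4r)\le[b]+\frac{15r}m,\qquad\|w_i-p\|\le\frac rm+\frac3{2m}\cdot4r=\frac{7r}m .$$
Finally, $[(p,w)]\le[w]+\|w_i-p\|$ by the triangle inequality. ∎

### 4.5 Proof of Theorem 3

We first recall the standard estimate for one gradient step, also used by Zhang et al. (2017). The point $z^+=\Pi_{\mathcal X}(z-\nabla f_t(z)/L)$ minimizes over $\mathcal X$ the $L$-strongly convex function
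$$\psi(x)=f_t(z)+\langle\nabla f_t(z),x-z\rangle+\tfrac L2\|x-z\|^2.$$
For $u\in\mathcal X_t^*$, smoothness and convexity give
$$f_t(z^+)\le\psi(z^+)\le\psi(u)-\tfrac L2\|z^+-u\|^2\le f_t^*+\tfrac L2\|z-u\|^2-\tfrac L2\|z^+-u\|^2 .$$
Together with semi-strong convexity, this yields
$$\|z^+-u\|\le\|z-u\|,\qquad\operatorname{dist}(z^+,\mathcal X_t^*)\le\gamma\operatorname{dist}(z,\mathcal X_t^*). \tag{11}$$

By the first inequality in (11), every $u\in\mathcal X_t^*$ satisfies $\|u-z_t\|\le\|u-x_t\|\le\|u-y_t\|$. Thus $\mathcal X_t^*\subseteq H_t$. By the second inequality, and because $z_t\in\mathcal X$,
$$(1-\gamma^K)\operatorname{dist}(x_t,\mathcal X_t^*)\le\|x_t-z_t\|\le\|y_t-z_t\|=2\operatorname{dist}(y_t,H_t). \tag{12}$$
Squaring, summing and applying Theorem 2 proves the first claim.

For the stated $K$, we have $\gamma^{2K}\le e^{-K\beta/(L+\beta)}\le1/4$. Hence $\sum_t\operatorname{dist}^2(x_t,\mathcal X_t^*)\le16\Gamma_d\mathcal V_T^*$. Smoothness at $\Pi_{\mathcal X_t^*}(x_t)$ and Young's inequality give
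$$R_T^*\le\frac{G_T^*}{2\alpha}+\frac{L+\alpha}2\sum_t\operatorname{dist}^2(x_t,\mathcal X_t^*), \tag{13}$$
which proves the second claim. For the last claim, let $\alpha\to0$. ∎

### 4.6 Proof of Corollary 4

(a) Run Algorithm 2 and OMGD side by side, both with step size $1/L$ and $K=\lceil(1+L/\beta)\ln4\rceil$. In proving their bound for semi-strongly convex losses, Zhang et al. (2017) show that OMGD satisfies
$$\sum_t\operatorname{dist}^2(x_t,\mathcal X_t^*)\le4\mathcal S_T^*+2\operatorname{dist}^2(x_1,\mathcal X_1^*).$$

Each algorithm observes the displacement $\delta_t=\|x_t-z_t\|$ of its own inner loop. By (11), $\delta_t$ lies between half and twice $\operatorname{dist}(x_t,\mathcal X_t^*)$. That distance is at most $2G/\beta$, by semi-strong convexity and the gradient bound.

In each round, follow the algorithm whose past sum of $\delta_t^2$ is smaller. Consider the last round in which a given algorithm is followed. Its sum before that round is at most the smaller of the two final sums. So the followed values of $\delta_t^2$ total at most twice the smaller final sum plus $32G^2/\beta^2$. The claim follows from Theorem 3 and (13).

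(b) Play $x_t=y_t$, and give RS the set
$$H_t=\{u:f_t(x_t)+\langle\nabla f_t(x_t),u-x_t\rangle\le f_t^*\},$$
which contains $\mathcal X_t^*$ by convexity. Let $\Delta_t=f_t(x_t)-f_t^*$. Smoothness gives $\|\nabla f_t(x_t)\|^2\le2L\Delta_t$. So whenever $\Delta_t>0$,
$$\operatorname{dist}^2(x_t,H_t)=\frac{\Delta_t^2}{\|\nabla f_t(x_t)\|^2}\ge\frac{\Delta_t}{2L}.$$
Now apply Theorem 2. ∎

### 4.7 Proof of Theorem 5

Each coordinate will oscillate at its own scale. The 2-variation then pays for only a bounded number of scales at a time, while the learner pays for all of them.

Let $k=\min\{d,\lfloor\log_4T\rfloor\}$, $N=4^k$ and $\kappa=(11N)^{-1/2}$. Draw independent uniform signs $\varepsilon_{ij}$ for $1\le i\le k$ and $1\le j\le N/4^i$. Define a curve $U:[0,N]\to\mathbb R^d$ by
$$U_i(\tau)=\kappa\,\varepsilon_{ij}\,2^{1-i}\operatorname{dist}(\tau,4^i\mathbb Z)\qquad\text{for }\tau\in[(j-1)4^i,\,j4^i],$$
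with the remaining coordinates equal to zero.

The coordinate $U_i$ is $\kappa2^{1-i}$-Lipschitz and bounded by $\kappa2^i$. So for $h=|\tau-\tau'|$,
$$\|U(\tau)-U(\tau')\|^2\le4\kappa^2\sum_{i=1}^k\min\{h^24^{-i},4^i\}\le\frac{32}3\kappa^2h\le\frac hN .$$
Since $U(0)=0$, any sequence of points taken along $U$ in increasing time, with the origin prepended, has 2-variation at most $1$.

Order the pairs $(i,j)$ by the times $\tau_{ij}=(j-\frac12)4^i$. There are at most $N/3\le T$ of them. In the round assigned to $(i,j)$, use the loss
$$f(x)=\tfrac L2\big(\langle e_i,x\rangle-\kappa\varepsilon_{ij}2^i\big)^2,$$
which is minimized by $U(\tau_{ij})$. Fill the remaining rounds with the zero function. Then $\mathcal V_T^*\le1$ for every choice of signs.

The sign $\varepsilon_{ij}$ appears in no earlier loss. So the learner's expected loss in that round is at least $\frac L2\kappa^24^i$. Summing over the pairs gives $\frac L2\kappa^2kN=Lk/22$. Some fixed choice of signs attains at least this expectation. ∎

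## 5 Conclusion and Future Work

For semi-strongly convex and smooth losses, a learner can compete with the best choice of minimizers, provided the squared path-length is replaced by the 2-variation. The price is independent of the horizon and polynomial in the dimension.

Two gaps remain. First, we have not determined the exponent: the optimal factor lies between $\Omega(d)$ and $O(d^5\log d)$. Second, the algorithm is economical in gradient queries but not in computation. It keeps $\exp(O(d^2\log d))$ copies of itself and solves a nonconvex feasibility problem to test (3). Whether a polynomial-time method, perhaps based on Steiner points, attains a horizon-free bound is open.
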